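# Single-Cell Downlink Power Allocation with Shannon Utilities: The Maximum Number of Local Optima and a Near-Linear-Time Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*— In a single-cell downlink with imperfectly orthogonal codes, the Shannon rate of a user can be a concave, convex, or inverse-S-shaped function of its power. We ask how many local optima this mixture of shapes can create. For $N\ge2$ users whose processing gains exceed the orthogonality factor, we show that the weighted sum rate has at most $(N-1)(N+2)/2$ strict local maxima, and that this number is attained for every $N$. The worst case remains quadratic with equal weights, but is at most $2N-1$ if the processing gains are also equal. We also show that the global optimum can be found without examining most of these points. For rational data of $\ell$ bits per parameter, a deterministic algorithm finds an allocation within $\epsilon$ of the optimal value in time $N(\ell+\log N+\log(1/\epsilon))^{O(1)}$.**

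## I. Introduction

In network utility maximization, a resource is divided among users so that the sum of their utilities is as large as possible. If the utilities are concave, every local optimum is global. Lee and Kwon [1] pointed out that concavity fails in the downlink even for the Shannon rate. Power given to one user is withdrawn from the signals that interfere with it, so its rate can be concave, convex, or inverse-S-shaped (IS-shaped, *i.e.*, first concave and then convex) in its own power. Extending [2], they gave a dual algorithm that accepts these shapes as well as S-shaped ones, and that loses at most the utility of one user at full power.

Stronger guarantees are known in other settings or at a higher cost. Convex and IS-shaped utilities are studied for the uplink in [3]. In [4], the uplink problem with equal weights and unit processing gains is solved by comparing $N$ on-off allocations. For general interference, sum-rate maximization is NP-hard [5]. Global methods either have no polynomial time bound [6] or assume a convex rate region [7]. The exact method of [8] for IS-shaped functions solves a sequence of mixed-integer programs. Discretizing the resource, as is done for S-shaped functions in [9], costs time polynomial in $1/\epsilon$ rather than $\log(1/\epsilon)$.

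These results do not tell us how non-convex the Shannon problem of [1] is. Hence, we ask how many local optima it can have. To our knowledge, this has not been studied. The shapes alone give no bound, even for two users (Remark 1). For Shannon utilities, however, we determine the maximum exactly: it is $(N-1)(N+2)/2$. We then reduce the quadratically many candidates to $O(N\log N)$ and solve each of them in polylogarithmic time. Thus the one-user loss of [1] is replaced by an arbitrary $\epsilon$, at a cost that is nearly linear in $N$ and polynomial in $\log(1/\epsilon)$.

Section II bounds the number of local optima of a basic problem and develops the algorithm. Section III applies the results to the downlink. Section IV gives examples that attain the bound, and Section V concludes.

## II. Basic Optimization Problem and Its Solution

For $N\ge2$ and $C>0$, consider

$$\begin{array}{ll}\text{maximize}&\sum_{i=1}^N U_i(x_i)\\ \text{subject to}&\sum_{i=1}^N x_i\le C,\quad x_i\ge0\ \ \forall i,\end{array}\tag{1}$$

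where

$$U_i(x)=w_i\log\frac{1+x/a_i}{1-x/b_i},\qquad w_i>0,\ a_i>0,\ b_i>C.\tag{2}$$

The reciprocal of the marginal utility is a parabola,

$$q_i(x)=\frac1{U_i'(x)}=\frac{(x+a_i)(b_i-x)}{h_i}=m_i-\frac{(x-c_i)^2}{h_i},\tag{3}$$

with $h_i=w_i(a_i+b_i)$, $m_i=(a_i+b_i)/(4w_i)$, and $c_i=(b_i-a_i)/2$. Hence, $U_i$ is strictly concave to the left of $c_i$ and strictly convex to its right. For $0<\mu\le m_i$, the smaller solution of $q_i(x)=\mu$ is

$$y_i(\mu)=c_i-\sqrt{h_i(m_i-\mu)}.$$

We may regard $\mu$ as a water level, or $1/\mu$ as a price. Let $t_i=q_i(0)$, number the users so that $t_1\le\dots\le t_N$, and put $t_{N+1}=\infty$. We write $[k]=\{1,\dots,k\}$, with $[0]=\emptyset$. The *support* of an allocation is the set of users with $x_i>0$.

### A. The number of local optima

We begin with the optimality conditions. The observation that at most one user can lie in the interior of its convex part is standard (see, *e.g.*, [9]).

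*Lemma 1:* Let $\mathbf x$ be a local maximum of (1) with support $S$, and let $d_i=q_i'(x_i)$ for $i\in S$.

(a) We have $\sum_i x_i=C$. There is a $\mu>0$ such that $q_i(x_i)=\mu$ for $i\in S$ and $t_i\ge\mu$ for $i\notin S$. Moreover, $d_i^2=4(m_i-\mu)/h_i$.

(b) $\sum_{i\in S}d_i|v_i|^2\ge0$ for all complex $v_i$ with $\sum_{i\in S}v_i=0$.

(c) If $d_j<0$, then $d_i\ge|d_j|$ for all other $i\in S$. The inequality is strict if $|S|\ge3$.

(d) There is a $j\in S$ such that $d_i\ge0$ for all $i\in S\setminus\{j\}$. For any such $j$, these users satisfy $c_i>0$, $t_i<\mu\le m_i$, and $x_i=y_i(\mu)$. Moreover, $S=[k]\cup\{j\}$, where $k$ is the number of users with $t_i<\mu$.

*Proof:* Part (a) follows from the first-order conditions and (3). Since $U_i''(x_i)=-d_i/\mu^2$, part (b) is the second-order necessary condition, applied to the real and imaginary parts of $\mathbf v$.

Suppose $d_j<0$. Taking $v_i=1$, $v_j=-1$, and all other entries zero gives $d_i\ge|d_j|$. Taking $v_i=1/d_i$ for all $i\in S\setminus\{j\}$ then gives $\sum_{i\in S\setminus\{j\}}1/d_i\le1/|d_j|$. This proves (c) and the existence of $j$ in (d).

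If $d_i\ge0$, then $0<x_i\le c_i$, so $x_i=y_i(\mu)$ and $t_i<\mu\le m_i$. Thus $S\setminus\{j\}\subseteq[k]$, while $[k]\subseteq S$ by (a). ∎

We next show that a support carries at most one strict local maximum. This is an auxiliary step. It adapts the classical power-series proof that the components of the complement of an amoeba are convex [10, Ch. 6].

*Lemma 2:* Two distinct local maxima with the same support have the same value, and neither is strict.

*Proof:* Let $\mathbf x$ be a local maximum with support $S$. All indices below range over $S$. Put $\xi_i=(x_i+a_i)/(b_i-x_i)$. Then $U_i(x_i)$ equals $w_i\log\xi_i$ plus a constant, and $x_i=\pi_i(\xi_i)$, where

$$\pi_i(\zeta)=\frac{b_i\zeta-a_i}{1+\zeta}.$$

We claim that the polynomial

$$P(\boldsymbol\zeta)=\Big(C-\sum_i\pi_i(\zeta_i)\Big)\prod_i(1+\zeta_i)$$

has no zero in the complex polydisc $\{|\zeta_i|<\xi_i\ \forall i\}$.

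If $\zeta_j=-1$ at a point of this polydisc, then $\xi_j>1$, which means $d_j<0$. This holds for at most one $j$, so $P=(a_j+b_j)\prod_{i\ne j}(1+\zeta_i)\ne0$ at that point. At any other point, let $v_i=\pi_i(\zeta_i)-x_i$. The inequality $|\zeta_i|<\xi_i$ reads

$$\Big|1+\frac{v_i}{x_i+a_i}\Big|<\Big|1-\frac{v_i}{b_i-x_i}\Big|.$$

Squaring, and using $1/(x_i+a_i)-1/(b_i-x_i)=d_i/\mu$, we obtain

$$2\operatorname{Re}v_i+(d_i/\mu)|v_i|^2<0 .$$

If $P$ vanished, then $\sum_iv_i=0$, and the sum of these inequalities would contradict Lemma 1(b). This proves the claim.

Now let $\mathbf x'$ be another local maximum with support $S$, with radii $\xi_i'$. The Taylor series of $1/P$ at the origin converges absolutely in both polydiscs. By Hölder's inequality, it converges absolutely in the polydisc with radii $\xi_i(\tau)=\xi_i^{1-\tau}(\xi_i')^\tau$, for every $\tau\in[0,1]$. Its product with $P$ is $1$, so $P$ has no zero there.

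Consequently, $C-\sum_i\pi_i(\rho\,\xi_i(\tau))$, which is positive at $\rho=0$, stays positive for $0\le\rho<1$. The allocation $x_i(\tau)=\pi_i(\xi_i(\tau))$ therefore satisfies the budget. Each $x_i(\tau)$ lies between $x_i$ and $x_i'$, so the allocation is feasible. Its value is affine in $\tau$ and has a local maximum at both ends. Hence, it is constant. ∎

*Theorem 1:* Problem (1) has at most $(N-1)(N+2)/2$ strict local maxima. Its local maxima, strict or not, take at most this many values.

*Proof:* By Lemma 1(d), every support is one of the $N(N+1)/2$ sets $[k]\cup\{j\}$ with $0\le k<j\le N$. By Lemma 2, each set contributes at most one to either count. It remains to save one more.

Suppose that $\{1\}$, $\{2\}$, and $\{1,2\}$ all support local maxima. Then $f(x)=U_1(x)+U_2(C-x)$ has local maxima at $0$, at $C$, and at an interior point, so $f'$ has at least three zeros. They are zeros of $q_1(x)-q_2(C-x)$, which has degree at most two. Hence, $f$ is constant, and these three supports contribute one value and no strict maximum. In every case both counts are at most $N(N+1)/2-1=(N-1)(N+2)/2$. ∎

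*Remark 1:* The theorem does not follow from the shapes alone. Take a smooth $U_1$ with $U_1',U_1''>0$ on $[0,C]$, and let $U_2(x)=U_1(C)-U_1(C-x)+\beta\sin\omega x$. For large $\omega$ and sufficiently small $\beta>0$, $U_2$ is increasing and concave, and there are arbitrarily many strict local maxima.

### B. Finding the global optimum

We scale $C$ to $1$ and assume that $w_i,a_i,b_i$ are rationals of at most $\ell$ bits. For $0<\epsilon<1$, let

$$L=\ell+\lceil\log_2(N/\epsilon)\rceil,\qquad \Lambda=\max_i\max\{1,\,1/q_i(0),\,1/q_i(1)\}.$$

Then $\Lambda\le2^{O(\ell)}$, and each $U_i$ is $\Lambda$-Lipschitz on $[0,\max\{1,c_i\}]$.

By Lemma 1, an optimal allocation serves some users at a common water level and gives the entire remainder to one user. For a pair $(k,j)$, let $A=[k]\setminus\{j\}$. Call the pair *valid* if $A\neq\emptyset$, $c_i>0$ for all $i\in A$, and the interval $J_A=[\max_{A}t_i,\min_{A}m_i]$ is nonempty. For $\mu\in J_A$, define

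$$D_A(\mu)=\sum_{i\in A}y_i(\mu),\qquad W_A(\mu)=\sum_{i\in A}U_i(y_i(\mu)),$$

$$F_{k,j}(\mu)=W_A(\mu)+\hat U_j\big(1-D_A(\mu)\big).$$

Here $\hat U_j(x)$ equals $\Lambda x$ for $x<0$, $U_j(x)$ on $[0,1]$, and $U_j(1)$ for $x>1$.

The *associated allocation* gives $y_i(\mu)$ to each $i\in A$ and the remainder to $j$. If $D_A(\mu)>1$, it instead gives nothing to $j$ and removes the excess from $A$ in any manner. In both cases it is feasible and has value at least $F_{k,j}(\mu)$.

To select a few pairs, build a balanced binary tree with leaves $1,\dots,N$, and call the set of leaves below a node a *block*. The blocks have total size $O(N\log N)$. Every interval of indices is a disjoint union of $O(\log N)$ blocks, which we call its blocks. Let $\delta$ be the largest power of two not exceeding $\epsilon/(4\Lambda)$, and let $X=\{\delta,2\delta,\dots,1\}$. For a block $B$, define two envelopes, breaking ties by the smallest index:

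$$E_B(x)=\operatorname*{argmax}_{i\in B}U_i(x)\quad(x\in X),\qquad H_B(\mu)=\operatorname*{argmin}_{i\in B}\frac{m_i-\mu}{h_i}\quad(\mu\in\mathbb R).$$

An envelope is stored as a list of intervals on which it is constant, so $X$ is never enumerated.

**Algorithm**

(a) Sort the users by $t_i$, and compute $E_B$ and $H_B$ for all blocks.

(b) Let $\kappa$ be the largest $k$ such that $c_i>0$ and $t_k\le m_i$ for all $i\le k$, or $0$ if there is none. Put $r_k=\max\{0,1-D_{[k]}(t_k)\}$ for $1\le k\le\kappa$, and $r_{\kappa+1}=0$. Compute points $\tilde r_1\ge\dots\ge\tilde r_{\kappa+1}$ of $X$ with $|\tilde r_k-r_k|\le\delta$.

(c) For $1\le k\le\kappa$, list the pairs $(k,E_B(x))$, where $B$ is a block of $\{k+1,\dots,N\}$ and $x\in X\cap[\tilde r_{k+1},\tilde r_k]$.

(d) For $3\le k\le N$, list the pairs $(k,H_B(\mu))$, where $B$ is a block of $[k]$ and $t_k<\mu\le t_{k+1}$. Also list $(2,1)$ and $(2,2)$.

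(e) Approximately maximize $F_{k,j}$ for every valid listed pair, and compare the results with the single-user values $U_j(1)$. Return the allocation associated with the best one, rounded to rational numbers.

Step (b) is well defined. For $k<\kappa$ we have $y_{k+1}(t_{k+1})=0$, so

$$D_{[k+1]}(t_{k+1})=D_{[k]}(t_{k+1})\ge D_{[k]}(t_k).\tag{4}$$

Thus $r_k$ is nonincreasing, and its approximations can be made so by taking running minima.

*Lemma 3:* The list has $O(N\log N)$ pairs. Either a single-user allocation is optimal, or some valid listed pair satisfies $\max F_{k,j}\ge\mathrm{OPT}-\epsilon/2$, where OPT is the optimal value of (1).

*Proof:* Suppose that $E_B$ takes the values $i,j,i,j$, with $i\ne j$, at four increasing points. Let $f=U_i-U_j$. Since $f(0)=0$, the tie rule and the mean value theorem give four increasing points at which $f'$ is $\ge0$, $<0$, $>0$, and $<0$. This is impossible, because $f'$ has the sign of the quadratic $q_j-q_i$.

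Hence, the values of $E_B$ form a Davenport–Schinzel sequence of order two, which has length at most $2|B|-1$ [11]. The envelope $H_B$ of lines has at most $|B|$ pieces.

Fix $B$ and one of the steps (c) and (d). The intervals used with $B$ are ordered and share at most endpoints, so each change of the envelope falls within at most one of them. If there are $n_B$ such intervals, $B$ produces at most $n_B+2|B|$ pairs. Summing over blocks gives $O(N\log N)$.

Now take an optimal $\mathbf x$ with support $S$, $|S|\ge2$, and take $\mu,k,j$ as in Lemma 1. The pair $(k,j)$ is valid, $t_k<\mu\le t_{k+1}$, and $F_{k,j}(\mu)=\mathrm{OPT}$.

Suppose first that $j\le k$, so $S=[k]$. If $k=2$, the pair is listed. If $k\ge3$ and $d_j<0$, then Lemma 1(a) and (c) show that $j$ is the unique minimizer of $(m_i-\mu)/h_i$ over $[k]$, so step (d) lists it. If $k\ge3$ and $d_j\ge0$, every member of $[k]$ can serve as $j$, and step (d) lists at least one.

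Suppose next that $j>k$. Then $k\le\kappa$, and (4) shows that $x_j=1-D_{[k]}(\mu)$ lies in $[r_{k+1},r_k]$. Choose $x\in X\cap[\tilde r_{k+1},\tilde r_k]$ with $|x-x_j|\le\delta$. Let $B$ be the block of $\{k+1,\dots,N\}$ containing $j$, and let $j'=E_B(x)$. The pair $(k,j')$ is listed and valid, and

$$F_{k,j'}(\mu)=\mathrm{OPT}+U_{j'}(x_j)-U_j(x_j)\ge\mathrm{OPT}-2\Lambda\delta\ge\mathrm{OPT}-\epsilon/2.\qquad∎$$

Evaluating $F_{k,j}$ directly would still cost about $k$ operations per pair. We avoid this by sharing series expansions within blocks, an idea taken from the fast multipole method [12]. We also use two known facts.

- If $u_1,u_2$ are integers and $R_1,R_2$ are positive rationals, all of $O(L)$ bits, then $u_1\log R_1+u_2\log R_2$ is either zero or at least $2^{-O(L^3)}$ in absolute value [13].
- The real roots of rational univariate polynomials can be isolated, compared, and refined in time polynomial in the degrees, the coefficient lengths, and the number of bits required [14].

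*Theorem 2:* The algorithm can be implemented deterministically with $N\cdot L^{O(1)}$ bit operations on a random-access machine. It returns a feasible rational allocation of value at least $\mathrm{OPT}-\epsilon$.

*Proof:* *Envelopes.* We merge envelopes from the leaves of the tree upward. A merge at $B$ requires $O(|B|)$ comparisons of two users on an interval. For $H_B$, these use only rational arithmetic.

For $E_B$, split the interval at the roots of $q_i-q_j$, unless the two users are identical. On each part, $U_i-U_j$ is monotone, so binary search locates the change of winner with $O(L)$ sign tests. By the first fact, each sign is determined exactly by computing two logarithms to $O(L^3)$ bits. Thus step (a) costs $N L^{O(1)}$.

*Tables.* A *table* for a function is a piecewise polynomial approximation with rational data, in which the number of pieces, the degrees, and the bit lengths are all $L^{O(1)}$. Put $\eta=\epsilon/(100\Lambda)$. For a block $B$, let $M_B=\min_Bm_i$. For $i\in B$, the functions $y_i(\mu)$ and

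$$U_i(y_i(\mu))=w_i\Big[\log\frac{b_i\mu}{a_im_i}-2\log\Big(1+\sqrt{1-\mu/m_i}\Big)\Big]$$

are analytic in the strip $0<\operatorname{Re}\mu<M_B$. On $[t_1,M_B]$, they are Hölder continuous with exponent $1/2$ and constant $2^{O(\ell)}$. Hence, constants approximate them to within $\eta/N$ on a final subinterval of length $2^{-O(L)}$.

Divide the rest of $[t_1,M_B]$ geometrically into $O(L)$ intervals, each no longer than its distance from $\{0,M_B\}$. For each interval, take the disc centered at its midpoint whose radius is the length of the interval. This disc lies in the strip, and both functions are bounded on it by $2^{O(L)}$. By Cauchy's estimate, Taylor polynomials of degree $O(L)$ achieve accuracy $\eta/(2N)$ on the interval. Their coefficients are computed by power-series arithmetic in time $L^{O(1)}$. We round them to a common dyadic precision that keeps the error below $\eta/N$.

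The partition is the same for all users in $B$, so their polynomials can be added. This gives tables for $D_B$ and $W_B$, for all blocks, in total time $NL^{O(1)}$. Every set $A=[k]\setminus\{j\}$ is a disjoint union of $O(\log N)$ blocks. Overlaying their tables gives tables for $D_A$ and $W_A$ on $J_A$, with accuracy $\eta$, in time $L^{O(1)}$. These also suffice for step (b). Validity is checked from minima and maxima stored at the blocks. The same expansion in the strip $-a_j<\operatorname{Re}x<b_j$ gives a table of accuracy $\eta$ for $U_j$ on $[0,1]$, and hence for $\hat U_j$.

*Maximization.* Substituting the tables into $F_{k,j}$ changes it by at most $(2+\Lambda)\eta\le0.03\epsilon$. Fix one piece of the tables for $D_A,W_A$ and one piece of the table for $\hat U_j$. We must then maximize a univariate polynomial on an interval, subject to at most two polynomial inequalities. It suffices to check the endpoints, the roots of the constraints, and the critical points. By the second fact, this takes time $L^{O(1)}$.

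By Lemma 3, steps (c)–(e) therefore take time $NL^{O(1)}$. Comparing values to within $\eta$, we find a candidate of true value at least $\mathrm{OPT}-0.6\epsilon$. Only for this candidate do we compute the individual $y_i(\mu)$. We approximate them from below by nonnegative numbers of $O(L)$ bits, and then assign the remainder or remove the excess. By the Lipschitz bound, the further loss can be made smaller than $0.4\epsilon$. ∎

## III. Downlink Power Allocation

We now consider the single-cell model of [1], [2]. The signal to interference and noise ratio (SINR) of user $i$ is

$$\gamma_i(\mathbf p)=\frac{n_ig_ip_i}{\theta g_i\sum_{j\ne i}p_j+I_i}.$$

Here $g_i>0$ is the path gain, $I_i>0$ is the fixed intercell interference plus noise, $\theta>0$ is the orthogonality factor, and $n_i$ is the processing gain. We assume $n_i>\theta$. In the physical range $n_i\ge1\ge\theta$, this excludes only $n_i=\theta=1$. For weights $w_i>0$, the problem is

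$$\begin{array}{ll}\text{maximize}&\sum_{i=1}^Nw_i\log(1+\gamma_i(\mathbf p))\\ \text{subject to}&\sum_{i=1}^Np_i\le p_T,\quad p_i\ge0\ \ \forall i.\end{array}\tag{5}$$

The Shannon utility of [1] is the case $w_i=1$.

On the face $\sum_ip_i=p_T$, the objective of (5) equals that of (1) with

$$C=p_T,\qquad b_i=p_T+\frac{I_i}{\theta g_i},\qquad a_i=\frac{\theta b_i}{n_i-\theta}.\tag{6}$$

Both objectives increase strictly when a nonzero power vector is scaled up. Hence, in both problems the local maxima, and likewise the strict ones, are exactly those of the restriction to this face.

Conversely, every instance of (1) arises from (6), for any given $\theta$. It suffices to take $p_T=C$, $n_i=\theta(1+b_i/a_i)$, and $I_i/g_i=\theta(b_i-p_T)$.

*Theorem 3:* If $N\ge2$ and $n_i>\theta$ for all $i$, then Theorem 1 holds for (5), and so does Theorem 2 when the data are rationals of at most $\ell$ bits. If, in addition, all users have the same weight and the same processing gain, then (5) has at most $2N-1$ strict local maxima.

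*Proof:* The first statement follows from (6), which increases bit lengths by at most a constant factor.

In the second case, each of $t_i,m_i,h_i$ is a fixed positive multiple of $b_i$. Suppose that the support of a local maximum is neither a singleton nor a set $[k]$. By Lemma 1, it is $[k]\cup\{j\}$ with $k\ge1$ and $t_j\ge\mu>t_1$. Then $b_j>b_1$. Also $d_j<0$, since $d_j\ge0$ would give $t_j<\mu$.

Now $d_i^2=4(m_i-\mu)/h_i$ is strictly increasing in $b_i$, so $|d_j|>d_1$. This contradicts Lemma 1(c). Only $2N-1$ supports remain, and Lemma 2 completes the proof. ∎

*Remark 2:* In [1], the question of how to distribute unused power is set aside. For Shannon utilities, Lemma 1 shows that it suffices to give all of it to one user, provided that the price and this user are chosen together. The other users follow the concave branch $y_i(\mu)$, which need not be their globally best response to that price.

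## IV. Worst-Case Examples

We now construct instances that attain the bound. By Section III, it suffices to do so for (1).

Choose $\alpha_i>0$, $e_i\ge0$, and $s_1>\dots>s_N>0$, and define

$$Z_i(s)=\alpha_i\sqrt{s^2+e_i^2},\qquad c_i=Z_i(s_i),\qquad C=\sum_i\big(c_i-Z_i(0)\big).$$

For a large constant $M$, put $m_i=M+e_i^2$ and

$$a_i=\alpha_i\sqrt{m_i}-c_i,\qquad b_i=\alpha_i\sqrt{m_i}+c_i,\qquad w_i=\frac{\alpha_i}{2\sqrt{m_i}}.\tag{7}$$

For large $M$ these parameters satisfy (2), and (3) holds with $h_i=\alpha_i^2$. At the level $\mu=M-s^2$, the solutions of $q_i(x)=\mu$ are $c_i\pm Z_i(s)$. Moreover, $t_i=M-s_i^2$, so the users are correctly ordered.

If every user with $t_i<\mu$ receives $y_i(\mu)$, the remaining resource is

$$G(s)=\sum_{i=1}^N\big[Z_i(\min\{s,s_i\})-Z_i(0)\big].$$

The next lemma turns oscillations of $G$ into local maxima.

*Lemma 4:* Each of the following conditions gives a strict local maximum with the stated support.

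(a) *Support $[k]\cup\{j\}$.* Let $1\le k<N$ and $A=[k]\setminus\{j\}\ne\emptyset$. Put $\phi=c_j+Z_j$ if $j>k$, and $\phi=2Z_j$ if $j\le k$. The condition is that $G(s_{k+1})>\phi(s_{k+1})$ and $G(\sigma)<\phi(\sigma)$ for some $\sigma\in(s_{k+1},s_k)$.

(b) *Support $\{j\}$.* The condition is $G(s_1)>c_j+Z_j(s_1)$.

(c) *Support $[N]$.* The condition is that at most one $e_i$ is zero.

*Proof:* (a) For $s\in[s_{k+1},\sigma]$, let $x_i(s)=c_i-Z_i(s)\in(0,c_i)$ for $i\in A$. Give user $j$ the remainder $x_j(s)$, and give the other users nothing. Then $x_j'(s)>0$ and

$$x_j(s)-\big(c_j+Z_j(s)\big)=G(s)-\phi(s).$$

The left side is analytic in $s>0$, so it changes from positive to negative at some isolated zero $s^*\in(s_{k+1},\sigma)$. Near $s^*$, the allocation is feasible and $x_j(s)>c_j$, where $q_j$ is decreasing. The derivative of the total utility along the curve is

$$x_j'(s)\Big(\frac1{q_j(x_j(s))}-\frac1{M-s^2}\Big),$$

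which therefore has the sign of $G-\phi$. Thus $s^*$ is a strict local maximum along the curve.

Any feasible $\mathbf x$ close to $\mathbf x(s^*)$ has $x_j=x_j(s)$ for some $s$ close to $s^*$, and $x_i\le c_i$ for $i\ne j$. On the box $\prod_{i\ne j}[0,c_i]$, the utility of the other users is strictly concave. The point $(x_i(s))_{i\ne j}$ satisfies the first-order conditions for the budget $C-x_j(s)$, because $t_i>M-s^2$ for $i>k$. It is therefore the unique maximizer in the box for this budget. Hence, $\mathbf x(s^*)$ is a strict local maximum of (1).

(b) Since $G(s_1)=C$, the condition gives $q_j(C)<t_1$. Hence, $U_j'(C)>U_i'(0)$ for all $i$, and giving everything to $j$ is a strict local maximum.

(c) The allocation $x_i=c_i-Z_i(0)>0$ uses the whole budget and satisfies the first-order conditions with $\mu=M$. Here $d_i=2e_i/\alpha_i$ is nonnegative and vanishes for at most one user. The Hessian is therefore negative definite on the subspace $\sum_iv_i=0$. ∎

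*Theorem 4:* For every $N\ge2$ and $\theta>0$, there is an instance of (5), with real processing gains $n_i>\theta$, that has exactly $(N-1)(N+2)/2$ strict local maxima. There is also such an instance with all $w_i=1$ that has at least $\binom{N-1}2+1$.

*Proof:* For a small $\tau>0$, take

$$(\alpha_i,e_i,s_i)=\begin{cases}(2,\ 1,\ 2),&i=1,\\ (9/10,\ 0,\ 1/5),&i=2,\\ (1,\ \tau^{3i+1},\ \tau^{3i}),&i\ge3.\end{cases}$$

Use the test points $\sigma_1=1/2$ and $\sigma_k=\tau^{3k+2}$ for $k\ge2$, so that $s_{k+1}<\sigma_k<s_k$.

For $s\le2$, user 1 contributes $2(\sqrt{1+s^2}-1)\le s^2$ to $G(s)$, and user 2 contributes $0.9\min\{s,0.2\}$. A user $i\ge3$ contributes at most $\min\{s_i,s^2/(2e_i)\}$, and contributes $(1+o(1))s_i$ at $s=s_i$. As $\tau\to0$ with $N$ fixed, we obtain the following limits.

| $s$ | limit of $G(s)/s$ |
|---|---|
| $s_1$ | $\sqrt5-0.91\approx1.326$ |
| $\sigma_1$ | $2\sqrt5-3.64\approx0.832$ |
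| $s_2$ | $2\sqrt{26}-9.1\approx1.098$ |
| $\sigma_k$, $k\ge2$ | $0.9$ |
| $s_k$, $k\ge3$ | $1.9$ |

For sufficiently small $\tau$, Lemma 4 now gives four families of supports.

- *The sets $[k]\cup\{j\}$ with $k\ge1$ and $j\ge k+2$.* Here $\phi(s)/s\to1$ at both $s_{k+1}$ and $\sigma_k$, while the limit of $G(s)/s$ is above $1$ at the first point and below $1$ at the second. There are $\binom{N-1}2$ such sets.
- *The sets $[k]$ with $2\le k\le N-1$.* Take $j=2$. Then $\phi(s)/s=1.8$, which lies between $0.9$ and $1.9$. There are $N-2$ such sets.
- *The singletons $\{j\}$ with $j\ge2$.* The ratio $(c_j+Z_j(s_1))/s_1$ equals $0.99$ for $j=2$ and tends to $1$ for $j\ge3$. There are $N-1$ such sets.
- *The set $[N]$*, since only $e_2$ is zero.

These supports are distinct, and their number is $\binom{N-1}2+2N-2=(N-1)(N+2)/2$. By Theorem 1, there are no further strict local maxima.

For equal weights, first take $\alpha_i=1$, $e_i=\tau^i$, $s_i=\tau^{i-1}/10$, and $\sigma_k=\tau^k$. By the same estimates, only users $k$ and $k+1$ contribute to the limits

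$$\frac{G(s_{k+1})}{s_{k+1}}\to\sqrt{101}-9>1,\qquad \frac{G(\sigma_k)}{\sigma_k}\to\sqrt2-0.9<1.$$

For $j\ge k+2$, again $\phi(s)/s\to1$ at both points. Fix $\tau$ so small that the strict inequalities of Lemma 4(a) hold for all $\binom{N-1}2$ such pairs with $k\ge1$.

Now replace $\alpha_i$ by $\sqrt{1+e_i^2/M}$, and redefine $c_i$ and $C$ accordingly. For large $M$, these finitely many inequalities still hold. By (7), all weights now equal $1/(2\sqrt M)$, and rescaling the objective makes them equal to $1$. Lemma 4(c) supplies one more strict local maximum. ∎

These are worst-case instances. Their parameters are tuned on many scales, and for large $M$ the users have weak channels and processing gains close to $2\theta$. We make no claim about the number of local optima for typical channels.

## V. Conclusion

We determined how many local optima the single-cell downlink problem with Shannon utilities can have. When the processing gains exceed the orthogonality factor, the maximum number of strict local maxima is exactly $(N-1)(N+2)/2$. Quadratic growth requires users that differ in weight or processing gain, and differences in processing gain alone suffice. Nevertheless, an allocation within $\epsilon$ of the optimal value can be computed in time nearly linear in $N$ and polynomial in the bit length of the parameters and in $\log(1/\epsilon)$. We have not optimized the logarithmic factors. The exact maximum for equal weights remains open, and our results place it at $N^2/2+O(N)$.
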